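# Inconsistency Depth and Re-expansions in Optimal Search with Dynamic Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

DYN-A\* is A\* with a heuristic that changes during search. Christen et al. (2025) proved that it returns optimal solutions with DYN-admissible heuristics, and that with re-evaluation it reopens no state if the heuristic is DYN-monotonic and DYN-consistent. We strengthen both results. For optimality, the heuristic need only be admissible on one optimal solution, and only at optimal $g$-values. For reopening, we introduce the *depth* of a heuristic, which is 1 in the known case and at most $k$ for any selection among $k$ static consistent heuristics. With re-evaluation and a DYN-monotonic heuristic of depth $k$, DYN-A\* spends at most $\sum_{i=1}^{k}\binom ni$ expansions on the $n$ distinct states it expands besides the initial state and the goal. If queue entries with outdated $g$-values are discarded, monotonicity is unnecessary and this is the exact worst case. With discarding but no re-evaluation, the exact worst case is $\sum_{i=1}^{2k}\binom ni$, where $k$ is the related *forward depth*. With neither, even a DYN-monotonic and DYN-consistent heuristic can cause exponentially many expansions.

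## Introduction

A\* has two classic guarantees: admissibility makes its solutions optimal, and consistency prevents reopening (Hart, Nilsson, and Raphael 1968). Christen et al. (2025) carry both over to *dynamic heuristics*, whose values depend on the search history. Their algorithm DYN-A\* is optimal with DYN-admissible heuristics (their Theorem 5). With re-evaluation and a DYN-monotonic, DYN-consistent heuristic, it never reopens a state (their Theorem 7).

Outside this last case, these theorems do not limit the work needed to find the optimal solution. Even switching between two consistent heuristics can destroy consistency, and inconsistency can make A\* expand $n$ states about $2^n$ times in total (Martelli 1977). For static heuristics, Zhang et al. (2009) and Felner et al. (2011) show that such behavior requires exponentially large costs. Valenzano, Sturtevant, and Schaeffer (2014) use the amount of inconsistency to bound the loss in solution quality when reopening is disabled. Other work replaces A\*: algorithms B and B′ need quadratically many expansions (Martelli 1977; Mérő 1984), and budgeted graph search has an overhead logarithmic in the solution cost for integer costs (Helmert et al. 2019). We study A\* and DYN-A\* themselves. We know of no earlier bound for them that holds for arbitrary costs and interpolates between the consistent and the exponential case.

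We first weaken the condition for optimality. This step is short and adapts ideas of Dechter and Pearl (1985) and Karpas and Domshlak (2012). Our main contribution is then to bound the number of expansions using the length of the longest chain of consistency violations. There are two versions of this parameter, *depth* and *forward depth*. Besides the re-evaluation flag of DYN-A\*, we consider a flag *discard*, which drops popped entries with outdated $g$-values.

Call an expansion *inner* unless it expands the initial state or a goal state, and let $n$ be the number of distinct states with an inner expansion. Write

$$\Phi_k(n)=\sum_{i=1}^{k}\binom ni,\qquad \Psi_k(n)=\max_{n_1+\dots+n_k=n}\ \prod_{i=1}^k(n_i+1)-1,$$

where the $n_i$ are non-negative integers. Both are $\Theta(n^k)$ for fixed $k$. With Fibonacci numbers $F_1=F_2=1$, we obtain the following worst cases.

| Heuristic | Flags set | Worst-case inner expansions |
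|---|---|---|
| static, depth $\le k$ | any | exactly $\Psi_k(n)$ |
| DYN-monotonic, depth $\le k$ | *re-eval* | between $\Psi_k(n)$ and $\Phi_k(n)$ |
| depth $\le k$ | both | exactly $\Phi_k(n)$ |
| forward depth $\le k$ | only *discard* | exactly $\Phi_{2k}(n)$ |
| DYN-monotonic and DYN-consistent | none | at least $F_{n+3}-2$ |

The case $k=1$ of the theorem behind the second row contains the no-reopening theorem of Christen et al. The first row connects the classic bounds $\Psi_1(n)=n$ and $\Psi_n(n)=2^n-1$. All lower bounds use DYN-admissible heuristics and exponentially large costs. We finish by applying the results to heuristic selection, lazy evaluation, online refinement, and trajectory constraints.

## Transition Systems

A transition system has finitely many states, an initial state $s_0$, a set of goal states, and finitely many transitions $\langle s,\ell,s'\rangle$ with costs $c(\ell)\ge0$. We write $d(s,s')$ for the cost of a cheapest path from $s$ to $s'$, or $\infty$ if there is none. We set $g^*(s)=d(s_0,s)$. A *solution for $s$* is a path from $s$ to a goal state, and $h^*(s)$ is the cost of a cheapest one, or $\infty$. A *solution* is a solution for $s_0$, and $C^*=h^*(s_0)$.

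A static heuristic maps states to $\mathbb R_{\ge0}\cup\{\infty\}$. It is *admissible* if $h\le h^*$, and *consistent* if $h(s)\le d(s,s')+h(s')$ for all $s,s'$.

**Running Example.** The system $\mathcal T_n$ is a variant of those of Johnson (1973) and Martelli (1977). It has states $1,\dots,n+1$ and a goal state $G$, and its initial state is $n+1$. For all $i>j$ there is a transition from $i$ to $j$ of cost $\sum_{j<l<i}2^l$. Successors are generated in increasing order. One further transition, from $1$ to $G$, has a large cost $K$. A path pays $2^l$ for each state $l$ it skips, so all paths avoiding $G$ cost less than $W=2^{n+1}$.

## Dynamic Heuristics

In the formalism of Christen et al., information is *updated* along transitions and *refined* on states. It is convenient to refer to the sequence of these operations directly.

A *history* $H$ is a finite sequence of transitions (updates) and states (refinements) in which every refined state and every origin of a transition is already known. A state is *known* if it is $s_0$ or the target of an earlier update. We write $H\sqsubseteq H'$ if $H$ is a prefix of $H'$.

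Histories produce exactly the reachable information objects of Christen et al., so we write $h(s,H)$ for the value of a dynamic heuristic. A history also determines values $g(s,H)$. Initially $g$ is $0$ on $s_0$ and $\infty$ elsewhere, and an update along $\langle s,\ell,s'\rangle$ replaces $g(s')$ by $\min\{g(s'),g(s)+c(\ell)\}$.

The heuristic is *DYN-admissible* or *DYN-consistent* if every $h(\cdot,H)$ is admissible or consistent, respectively. It is *DYN-monotonic* if no update or refinement lowers a value. Our condition for optimality is a dynamic analogue of global admissibility (Karpas and Domshlak 2012).

**Definition 1.** A dynamic heuristic for a solvable system is *weakly admissible* if there is an optimal solution such that $h(s,H)\le h^*(s)$ for every state $s$ on it and every history $H$ with $g(s,H)=g^*(s)$.

All other values are unrestricted and may be infinite. Unlike the path-dynamic admissibility of Koyfman et al. (2024), this condition does not refer to the open list.

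### Inconsistency Depth

An *evaluation* is a pair $e=\langle s,H\rangle$ such that $s$ is known after $H$ and $h(e)=h(s,H)$ is finite.

**Definition 2.** An evaluation $e=\langle s,H\rangle$ *conflicts* with $e'=\langle s',H'\rangle$ if
$$h(e)>d(s,s')+h(e').$$
The conflict is

- *forward* if $H\sqsubseteq H'$, and
- *persistent* if $e$ also conflicts with some evaluation $\langle s',H''\rangle$ such that $H\sqsubseteq H''$ and $H''$ ends with a refinement of $s'$.

The *depth* of $h$ is the supremum of the lengths of sequences of evaluations in which each has a persistent conflict with the next. The *forward depth* is defined likewise with forward conflicts.

Intuitively, a conflict is persistent if refining and re-evaluating $s'$ may fail to repair it. For static heuristics the histories play no role, since any history in which $s$ is known can be extended along a path from $s$ to $s'$. Both depths then equal the length of the longest chain of conflicting reachable states. For example, on $\mathcal T_3$ let $h(3)=2W$, $h(2)=W$, and $h=0$ elsewhere. The longest chain is $3,2,1$, so the depth is 3.

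We say that $h$ *selects among* static heuristics $h_1,\dots,h_k$ if every evaluation satisfies $h(s,H)\in\{h_1(s),\dots,h_k(s)\}$.

**Lemma 1.**
(a) If $h$ is DYN-monotonic and DYN-consistent, both depths are at most 1.
(b) If $h$ selects among $k$ consistent heuristics, both depths are at most $k$.
(c) A static heuristic of depth $k$ selects among $k$ consistent heuristics.

*Proof.* (a) For $H\sqsubseteq H'$ we have $h(s,H)\le h(s,H')\le d(s,s')+h(s',H')$. This excludes forward conflicts, and therefore persistent ones.

(b) Conflicts are transitive by the triangle inequality. Two evaluations that take their values from the same consistent heuristic do not conflict, so a chain uses each heuristic at most once.

(c) We combine the decomposition of Mirsky (1971) with the extension formula of McShane (1934). Let $A_i$ contain the reachable states of finite value from which the longest chain has length $i$. No two states of $A_i$ conflict. Hence
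$$h_i(s)=\max\bigl(\{0\}\cup\{h(a)-d(a,s)\mid a\in A_i\}\bigr)$$
agrees with $h$ on $A_i$. It is consistent by the triangle inequality. ∎

## Dynamic A\*

In Algorithm 1, $g(s)$ and $h(s)$ refer to the current history $H$. The operation insert$(s)$ adds the entry $\langle s,g(s),h(s)\rangle$ to *open* if $h(s)<\infty$, and otherwise does nothing. An entry $\langle s,\gamma,\eta\rangle$ has *value* $\eta$ and *key* $\gamma+\eta$. We always have $\gamma\ge g(s)$, and we call the entry *current* if $\gamma=g(s)$. Ties are broken arbitrarily.

**Algorithm 1: DYN-A\* with flags *re-eval* and *discard*.**

```
 1  H ← empty history; open ← ∅; closed ← ∅; insert(s0)
 2  while open is not empty:
 3      pop an entry ⟨s, γ, η⟩ of minimal key
 4      if s ∈ closed or (discard and γ > g(s)): continue
 5      append s to H                               (refinement)
 6      if re-eval and η < h(s): insert(s); continue
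 7      add s to closed                             (s is expanded)
 8      if s is a goal state: return the parent-pointer path to s
 9      for each transition t = ⟨s, ℓ, s'⟩:
10          append t to H                           (update)
11          if this decreased g(s') and h(s') < ∞:
12              remove s' from closed if present    (reopening)
13              insert(s')
14  return unsolvable
```

Without *discard*, this is the algorithm of Christen et al. The additional test is familiar from implementations of Dijkstra's algorithm with lazy deletion. It matters here because an old entry can have a smaller key than the current one when the heuristic grows.

Endless refinement can prevent termination, and Christen et al. treat this issue separately. Our upper bounds hold for every finite prefix of a run.

### Optimality of Solutions

We use the standard fact that the parent pointers of $s$ describe a path of cost at most $g(s)$.

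**Theorem 1.** On a solvable system with a weakly admissible heuristic, and for any setting of the flags, DYN-A\* does not return *unsolvable*, and any solution it returns is optimal.

*Proof.* Let $s_0,\dots,s_m$ be the states of the solution in Definition 1. Consider any time at which line 2 is executed, and let $s_i$ be the first of these states that has not been expanded with an optimal $g$-value. It exists because expanding $s_m$ ends the search. Either $i=0$ or $s_{i-1}$ has been expanded with an optimal $g$-value, so $g(s_i)=g^*(s_i)$.

Ever since $g(s_i)$ reached this value, $h(s_i)\le h^*(s_i)<\infty$ has held. At that moment an entry $\langle s_i,g^*(s_i),\eta\rangle$ with $\eta\le h^*(s_i)$ was inserted, and $s_i$ was left outside *closed*. The state has not been expanded since. Any pop of such an entry therefore passed line 4 and was followed by the insertion of another such entry in line 6.

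Thus *open* always contains an entry with key at most $C^*$ in line 2. In particular it is not empty. If popping $\langle s,\gamma,\eta\rangle$ ends the search, the returned path costs at most $g(s)\le\gamma+\eta\le C^*$. ∎

### Reopening

The upper bounds that follow need no form of admissibility. We begin with some structure that all runs share.

We order expansions by time. An expansion $x$ has a state $s_x$, whose $g$-value at that time is $g_x$. Its *trigger* is the entry popped in its iteration, and $\eta_x$ is the value of the trigger. Every expansion except the first has a *parent* $\operatorname{par}(x)<x$, the expansion during which $g(s_x)$ was set to $g_x$. We count $x$ among its own ancestors and descendants.

**Definition 3.** Expansion $z$ *undercuts* expansion $y$ if $g_z+d(s_z,s_y)<g_y$. If in addition $\operatorname{par}(z)<y<z$, then $y$ *overtakes* $z$.

In our example on $\mathcal T_3$, the inner expansions are of the states $1,2,1,3,1,2,1$. The first three all overtake the fourth.

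We use four elementary facts.

- **(F1)** Successive expansions of a state have strictly decreasing $g$-values, because reopening requires a decrease.
- **(F2)** If $z$ is an ancestor of $x$, then $g_z+d(s_z,s_x)\le g_x$. This follows by summing transition costs, since the $g$-value of a state does not change during its own expansion.
- **(F3)** Undercutting is a strict partial order. If $z$ undercuts $y$, then every ancestor of $z$ undercuts every descendant of $y$. This follows from the triangle inequality and (F2).
- **(F4)** If $p$ undercuts $y$ and $y<p$, then $y$ overtakes an ancestor of $p$. To see this, let $z$ be the earliest ancestor of $p$ after $y$. By (F3), both $z$ and $\operatorname{par}(z)$ undercut $y$. Hence $\operatorname{par}(z)\ne y$, and so $\operatorname{par}(z)<y$.

The next lemma connects overtaking to the heuristic.

**Lemma 2.** Assume that *discard* is set, or that *re-eval* is set and $h$ is DYN-monotonic. If $y$ overtakes $z$, then at the start of the iteration of $y$, *open* contains an entry for $s_z$ whose value $\eta$ satisfies
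$$d(s_z,s_y)+\eta_y<\eta\le\eta_z.$$

*Proof.* Let $u$ be the update, during $\operatorname{par}(z)$, that sets $g(s_z)$ to $g_z$. Between $u$ and $z$ this $g$-value is constant, so by (F1) the state is not expanded in between. We claim that an entry $\langle s_z,g_z,\eta\rangle$ with $\eta\le\eta_z$ is on *open* at the start of every iteration in this period.

Suppose *discard* is set. Then the trigger of $z$ is $\langle s_z,g_z,\eta_z\rangle$. An entry $\langle s_z,g_z,\cdot\rangle$ is created either at $u$ or by re-evaluating an entry of the same form with a smaller value. Tracing the trigger back to $u$ gives a sequence of entries that covers the period and proves the claim.

Suppose instead that *discard* is not set. Then *re-eval* is set and $h$ is DYN-monotonic. The test in line 6 failed at $z$, so $h(s_z)\le\eta_z<\infty$ held then and at all earlier times. Thus $u$ inserted an entry as claimed and left $s_z$ outside *closed*. Every pop of an entry for $s_z$ between $u$ and $z$ was a re-evaluation and inserted another such entry.

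Finally, the trigger of $y$ has minimal key, and this key is at least $g_y+\eta_y$. Therefore
$$g_z+d(s_z,s_y)+\eta_y<g_y+\eta_y\le g_z+\eta.\qquad ∎$$

We will count expansions by splitting a run into parts of the following kind.

**Definition 4.** A finite set $X$ of inner expansions is a *segment* if the parent of each element either lies in $X$ or precedes all of $X$. Elements whose parent precedes all of $X$ are the *roots* of $X$.

The inner expansions up to any given time form a segment. Each element of a segment has exactly one root among its ancestors.

For $x\in X$, the sets $X_{<x}$ and $X_{>x}$ of earlier and later elements are segments. So is the set $D(x)$ of proper descendants of $x$ in $X$. Indeed, the parent of an element of $D(x)$ is either $x$, which precedes $D(x)$, or a proper descendant of $x$, which comes after $x$ and hence lies in $X$.

- **(F5)** If $\rho$ is a root of $X$ and $y\in X\setminus\{\rho\}$ has $s_y=s_\rho$, then $g_y<g_\rho$. The value $g_\rho$ was assigned before $X$ began, so $g_y\le g_\rho$, and (F1) excludes equality. In particular, different roots have different states.

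**Lemma 3.** Every non-empty segment $X$ has an element $x$ such that
(a) no other element of $X$ has the state $s_x$, and
(b) every element of $X_{<x}$ overtakes a root of $X$.

*Proof.* Call an element of $X$ *minimal* if no element of $X$ undercuts it. By (F3) and finiteness, every other element is undercut by a minimal one. Also by (F3), the root of a minimal element is minimal. Let $x$ be the earliest minimal element. It must then be a root.

By (F5), another element with state $s_x$ would undercut $x$. This proves (a).

An element $y<x$ is not minimal. It is thus undercut by a minimal element, and hence by that element's root $\rho$. Since $\rho$ is minimal, $y<x\le\rho$. Since $\rho$ is a root, $\operatorname{par}(\rho)<y$. This proves (b). ∎

We set $\Phi_0(n)=\Phi_k(0)=0$. For $k,n\ge1$, Pascal's rule gives

$$\Phi_k(n)=\Phi_{k-1}(n-1)+1+\Phi_k(n-1)=\sum_{m=0}^{n-1}\bigl(1+\Phi_{k-1}(m)\bigr).\tag{1}$$

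### Search with Re-evaluation

We can now extend the no-reopening theorem to every depth.

**Theorem 2.** Let $h$ have depth at most $k$, where $k\ge1$, and let *re-eval* be set. If $h$ is DYN-monotonic or *discard* is set, DYN-A\* performs at most $\Phi_k(n)$ inner expansions. If moreover $k=1$, it reopens no state.

*Proof.* Consider expansions $z_1,\dots,z_r$ such that $z_{i+1}$ overtakes $z_i$ for all $i<r$. We first show that $r\le k$.

For $i<r$, apply Lemma 2 to $z=z_i$ and $y=z_{i+1}$, and let $e_i$ be the evaluation with which the resulting entry was inserted. Let $e_r$ be the evaluation with which the trigger of $z_r$ was inserted. Then $h(e_i)\le\eta_{z_i}$ for all $i$, and for $i<r$,
$$h(e_i)>d(s_{z_i},s_{z_{i+1}})+\eta_{z_{i+1}}.\tag{2}$$
Hence $e_i$ conflicts with $e_{i+1}$.

Let $H''$ be the history at line 6 in the iteration of $z_{i+1}$. It extends the history of $e_i$ and ends with a refinement of $s_{z_{i+1}}$. As no re-evaluation took place, $h(s_{z_{i+1}},H'')\le\eta_{z_{i+1}}$. By (2), the conflict is persistent. Thus $r\le k$.

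Define the *rank* of $z$ as the greatest length of such a sequence with $z_1=z$. Ranks lie in $\{1,\dots,k\}$, and if $y$ overtakes $z$, then $y$ has the smaller rank.

We show by induction on $m$ that a segment $X$ with at most $m$ states and all ranks at most $j$ has size at most $\Phi_j(m)$. This is trivial if $X$ is empty, which it is when $m=0$ or $j=0$. Otherwise take $x$ from Lemma 3. By (a), both $X_{<x}$ and $X_{>x}$ have at most $m-1$ states. By (b), the ranks in $X_{<x}$ are at most $j-1$. So
$$|X|\le\Phi_{j-1}(m-1)+1+\Phi_j(m-1)=\Phi_j(m).$$
Taking $m=n$ and $j=k$ gives the bound.

Now let $k=1$, so that no overtaking occurs. Suppose an expansion $p$ reopens a state whose latest expansion is $y\le p$. Then $p$ undercuts $y$, so $y<p$. By (F4), $y$ overtakes some expansion, a contradiction. ∎

By Lemma 1(a), this contains Theorem 7 of Christen et al. For static heuristics, and thus for ordinary A\*, the bound can be sharpened.

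**Theorem 3.** With a static heuristic of depth at most $k$ and any setting of the flags, DYN-A\* performs at most $\Psi_k(n)\le(1+n/k)^k-1$ inner expansions.

*Proof.* The heuristic is DYN-monotonic and *re-eval* has no effect, so Lemma 2 applies. Say that the states in the set $A_i$ from the proof of Lemma 1(c) have *level* $i$. If $y$ overtakes $z$, then $s_z$ conflicts with $s_y$ by Lemma 2, so $s_z$ has the higher level.

Let $n_i$ count the states of level $i$ with an inner expansion, and put $P_j=\prod_{i\le j}(n_i+1)$. We show by induction on $j$ that any stretch of consecutive inner expansions with levels at most $j$ has length at most $P_j-1$. For $j=0$ the stretch is empty.

Suppose a state of level $j$ had two expansions $y<p$ in the stretch. By (F1) and (F4), $y$ would overtake some $z$ with $y<z\le p$. This expansion would lie in the stretch and have level above $j$, which is impossible.

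So at most $n_j$ expansions in the stretch have level $j$. They cut it into at most $n_j+1$ stretches of lower levels, and its length is at most $n_j+(n_j+1)(P_{j-1}-1)=P_j-1$. Finally, $P_k-1\le\Psi_k(n)\le(1+n/k)^k-1$ by the inequality of arithmetic and geometric means. ∎

### Search without Re-evaluation

Christen et al. give an example in which omitting re-evaluation causes a reopening. We now bound how far this can go. For $k=1$, the argument resembles the analysis of the Bellman–Ford algorithm by passes.

**Theorem 4.** Let $h$ have forward depth at most $k$. With *discard* set and *re-eval* unset, DYN-A\* performs at most $\Phi_{2k}(n)$ inner expansions.

*Proof.* The trigger of an inner expansion $x$ is current and does not come from a re-evaluation. It was therefore inserted during $\operatorname{par}(x)$, with some evaluation $e_x$. Let $\lambda(x)\in\{1,\dots,k\}$ be the greatest length of a sequence of evaluations that starts at $e_x$ and is linked by forward conflicts.

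If $y$ overtakes $z$, then $e_z$ conflicts with $e_y$ by Lemma 2. The conflict is forward when $\operatorname{par}(z)<\operatorname{par}(y)$. Thus

$$y\text{ overtakes }z\ \text{ and }\ \operatorname{par}(z)<\operatorname{par}(y)\quad\Longrightarrow\quad\lambda(y)<\lambda(z).\tag{3}$$

We prove the following for all $j\ge0$ and all segments $X$ with at most $m$ states, by simultaneous induction on $m$.

- **(A)** If $\lambda\le j$ on $X$, then $|X|\le\Phi_{2j}(m)$.
- **(B)** If $\lambda\le j$ on the non-roots of $X$, then $|X|\le\Phi_{2j+1}(m)$.

Both hold for empty $X$, so assume that $X$ is non-empty.

For (A), we then have $j\ge1$. Take $x$ from Lemma 3. A non-root $y$ of $X_{<x}$ overtakes a root $\rho$ of $X$. Its parent lies in $X$, so $\operatorname{par}(\rho)<\operatorname{par}(y)$, and (3) gives $\lambda(y)\le j-1$. Applying (B) to $X_{<x}$ and (A) to $X_{>x}$ yields
$$|X|\le\Phi_{2j-1}(m-1)+1+\Phi_{2j}(m-1)=\Phi_{2j}(m).$$

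For (B), list the roots as $\rho_1,\dots,\rho_r$ in order of non-decreasing $g$-value. Their states are distinct, so $r\le m$. By (F2), any $y\in D(\rho_i)$ satisfies $g_y\ge g_{\rho_i}\ge g_{\rho_l}$ for all $l\le i$. By (F5), its state differs from those of $\rho_1,\dots,\rho_i$.

Thus the segment $D(\rho_i)$ has at most $m-i$ states. It consists of non-roots of $X$, so (A) applies to it. With (1),
$$|X|=\sum_{i=1}^r\bigl(1+|D(\rho_i)|\bigr)\le\sum_{i=1}^m\bigl(1+\Phi_{2j}(m-i)\bigr)=\Phi_{2j+1}(m).$$

The theorem is (A) with $m=n$ and $j=k$. ∎

## Lower Bounds

All our lower bounds use the running example $\mathcal T_n$. Each heuristic below is bounded, is unchanged by refinements, and has value $0$ on $G$. We specify it on the other states and choose $K>W+\max h$. Then $h$ is DYN-admissible, $G$ takes part in no conflict, and $G$ is popped only when no entries for other states remain.

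After the first expansion, call the states in $\{1,\dots,n\}\setminus\textit{closed}$ *holes*, and let $Z$ be the set of holes.

**Lemma 4.** Between iterations, from the end of the first expansion on, $g(j)=\sum_{l\in Z,\,l>j}2^l$ for $1\le j\le n$. Expanding a hole $j$ inserts an entry for each of $1,\dots,j-1$ and turns $Z$ into
$$\{l\in Z\mid l>j\}\cup\{1,\dots,j-1\}.\tag{4}$$

*Proof.* After the first expansion, $Z=\{1,\dots,n\}$ and the formula holds. When a hole $j$ is expanded, each $i<j$ has $g(i)\ge g(j)+2^j$. It is offered the smaller value $g(j)+\sum_{i<l<j}2^l$, so it is inserted and is a hole afterwards. The states above $j$ are unaffected. This gives (4) and restores the formula. ∎

The number $\sum_{l\in Z}2^{l-1}$ starts at $2^n-1$ and drops with each inner expansion. A run therefore has at most $2^n-1$ inner expansions and at most $L=n2^n$ updates. Only finitely many re-evaluations occur between expansions, because refinements do not change $h$. Every hole has a current entry on *open*, so the search continues until $Z$ is empty and expands all of $1,\dots,n$.

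We will use the clock
$$\tau(H)=\min\{L,\ \text{number of updates in }H\}.$$

**Theorem 5.** For all $n,k\ge1$, the following bounds are attained on $\mathcal T_n$ by DYN-admissible heuristics:
(a) $\Psi_k(n)$ in Theorem 3;
(b) $\Phi_k(n)$ in Theorem 2, with *discard* set;
(c) $\Phi_{2k}(n)$ in Theorem 4.

*Proof.* (a) Choose $n_1,\dots,n_k$ attaining $\Psi_k(n)$, and split $1,\dots,n$ into consecutive blocks of these sizes, lowest first. Let $h=(i-1)W$ on block $i$, and $h(n+1)=0$. There are at most $k$ different values, so the depth is at most $k$.

Higher holes have smaller $g$-values, and all $g$-values of holes are below $W$. The search therefore expands the highest hole in the lowest block that has a hole. Let $N_i$ be the number of expansions needed to close blocks $1,\dots,i$ when all their states are holes. By (4), $N_i=n_i+(n_i+1)N_{i-1}$ with $N_0=0$. Hence $N_k=\Psi_k(n)$.

(b) Let $b(j,H)$ be the number of ones in the binary representation of $g(j,H)$, or $0$ if $j$ is unknown. Define
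$$h(j,H)=W\max\{0,\ k-1-b(j,H)\}.$$
Again there are at most $k$ values, so the depth is at most $k$. Only current entries pass line 4. Their values are up to date, because $h(j)$ depends only on $g(j)$.

By Lemma 4, the $i$-th highest hole has $b=i-1$. The search thus expands the $k$-th highest hole, or the lowest hole if there are fewer than $k$.

Let $N(n,k)$ be the number of expansions this rule makes from $Z=\{1,\dots,n\}$. Clearly $N(n,1)=n$ and $N(0,k)=0$. For $k\ge2$, state $n$ waits until no other hole remains, and meanwhile the rule acts on the lower holes as the rule for $k-1$. Expanding $n$ then leaves $Z=\{1,\dots,n-1\}$. So
$$N(n,k)=N(n-1,k-1)+1+N(n-1,k),$$
and (1) gives $N(n,k)=\Phi_k(n)$.

(c) A *gap* is a maximal interval of holes. Let $a(j,H)$ be one less than the number of maximal runs of ones in the binary representation of $g(j,H)+2^j$, or $0$ if $j$ is unknown. For a hole $j$, this is the number of gaps above its own. Define
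$$h(j,H)=W\tau(H)+W(L+1)\max\{0,\ k-1-a(j,H)\}.$$
The first summand never decreases along a history. A forward conflict must therefore decrease the second, which takes at most $k$ values. So the forward depth is at most $k$.

Entries are ordered by the second summand and then by insertion time. The current entry of a hole $j$ comes from the latest expansion of a state above $j$. By (4), that state is the lowest closed state above $j$. The current entries of one gap thus come from one expansion and were inserted in increasing order of state. Those of higher gaps were inserted earlier. Consequently the search expands the lowest state of the $k$-th highest gap, or of the lowest gap if there are fewer than $k$.

Let $M(n,k)$ be the number of expansions this rule makes from $Z=\{1,\dots,n\}$, and put $M(\cdot,0)=M(0,\cdot)=0$. The rule removes $j=1,\dots,n$ from the highest gap in turn. After $j<n$ is removed, the holes are $\{j+1,\dots,n\}$ and $\{1,\dots,j-1\}$. If $k\ge2$, the rule now closes the lower set as the rule for $k-1$ would. If $k=1$, it proceeds directly to $j+1$. After $n$ is removed, $Z=\{1,\dots,n-1\}$. Hence
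$$M(n,k)=\sum_{j=1}^{n-1}\bigl(1+M(j-1,k-1)\bigr)+1+M(n-1,k).$$
By induction and (1), this equals $\Phi_{2k-1}(n-1)+1+\Phi_{2k}(n-1)=\Phi_{2k}(n)$. ∎

For $k=1$, the heuristic in (c) is $W\tau$, which is DYN-monotonic and DYN-consistent. The same heuristic shows that Theorem 4 needs *discard*.

**Theorem 6.** With neither flag set, DYN-A\* performs exactly $F_{n+3}-2$ inner expansions on $\mathcal T_n$ with the DYN-admissible, DYN-monotonic and DYN-consistent heuristic $W\tau$.

*Proof.* Entries for non-goal states are popped in insertion order, and each triggers an expansion unless its state is closed. Let $E_j$ be the set of expansions of the states $j,\dots,n+1$. By Lemma 4, each member of $E_{j+1}$ inserts one entry for $j$, and there are no other entries for $j$.

We show the following by downward induction on $j$.

> $(*_j)$ Each member of $E_{j+1}$ inserts an entry for one of $j,\dots,n$ that triggers an expansion.

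For $j=n$, this is the single entry for $n$. Now let $j<n$, assume $(*_{j+1})$, and list $E_{j+1}$ as $x_1<\dots<x_m$.

The entry of $x_1$ for $j$ triggers an expansion. For $i<m$, state $j$ is closed once the entry of $x_i$ for $j$ has been processed. Between that time and the pop of the entry of $x_{i+1}$ for $j$, the entries popped for states above $j$ are exactly those inserted by $x_i$. State $j$ is reopened if and only if one of these triggers an expansion. By $(*_{j+1})$, this happens if $x_i\in E_{j+2}$. Otherwise $x_i$ expands $j+1$ and has no such entries. So the entry of $x_{i+1}$ for $j$ triggers an expansion if and only if $x_i\in E_{j+2}$.

Members of $E_{j+2}$ satisfy $(*_j)$ by $(*_{j+1})$. Any other $x_i$ expands $j+1$, so $i>1$. Moreover $x_{i-1}\in E_{j+2}$, since a higher state must be expanded between two expansions of $j+1$. Hence the entry of $x_i$ for $j$ triggers an expansion, which proves $(*_j)$.

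By $(*_{j+1})$, each member of $E_{j+2}$ is followed by another member of $E_{j+1}$, so $x_m\notin E_{j+2}$. State $j$ is therefore expanded $1+|E_{j+2}|$ times, and
$$|E_j|=|E_{j+1}|+|E_{j+2}|+1,\qquad |E_{n+1}|=1,\quad |E_n|=2.$$
Thus $|E_1|+1=F_{n+3}$. Removing the first expansion leaves $F_{n+3}-2$. ∎

On this instance, re-evaluation reduces the count to $n$. It can also have the opposite effect, which is why Theorems 2 and 4 use different parameters.

**Theorem 7.** There is a DYN-admissible, DYN-monotonic heuristic on $\mathcal T_n$ of forward depth at most 2 for which DYN-A\* performs $2^n-1$ inner expansions with *re-eval* set, but at most $\Phi_4(n)$ with only *discard* set.

*Proof.* Obtain $Z(H)$ from $\{1,\dots,n\}$ by applying (4) for the origin $j$ of each of the first $\tau(H)$ updates. Repeating (4) with the same $j$ changes nothing, so between iterations of a run $Z(H)$ is the set of holes. Let $h(j,H)=W\tau(H)$ if $j$ is the least element of $Z(H)$, and $h(j,H)=W\tau(H)+W$ otherwise.

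An update that changes $Z(H)$ also increases $\tau$, so $h$ is DYN-monotonic. As in Theorem 5(c), its forward depth is at most 2, and Theorem 4 gives the upper bound.

With *re-eval*, the trigger for any hole other than the lowest would need a key of at least $W\tau+W$. By monotonicity, the lowest hole has an entry with a smaller key. So the lowest hole is always the one expanded, which decreases $\sum_{l\in Z}2^{l-1}$ by exactly one. ∎

## Applications

### Selecting among Heuristics

Selective max (Domshlak, Karpas, and Markovitch 2012) and random heuristic selection (Felner et al. 2011) avoid computing every available heuristic in every state. Suppose there are $k$ heuristics, all consistent. If the choice for a state never changes, the run coincides with one for a static heuristic of depth at most $k$. By Theorem 3, it has fewer than $(1+n/k)^k$ inner expansions, whatever the costs and the selection rule. If choices can be revised, Theorem 2 gives the bound $\Phi_k(n)$ when both flags are set.

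### A\* with Lazy Heuristic Evaluation

Lazy evaluation (Zhang and Bacchus 2012; Tolpin et al. 2013) uses a cheap heuristic $h_C$ for a state until it is refined, and an accurate heuristic $h_A$ afterwards. Christen et al. observe that this need not be DYN-consistent, so their no-reopening theorem does not apply.

Suppose $h_C\le h_A$ and $h_A$ is consistent. The lazy heuristic is then DYN-monotonic. If $H''$ ends with a refinement of $s'$, then
$$h(s,H)\le h_A(s)\le d(s,s')+h(s',H'').$$
So there is no persistent conflict, and by Theorem 2 DYN-A\* with re-evaluation reopens no state. This agrees with the comparison of lazy and ordinary A\* by Tolpin et al. It also shows that Theorem 2 is strictly more general than the earlier theorem already for $k=1$.

### Online Abstraction Refinement

Christen et al. model the approaches of Eifler and Fickert (2018) and Franco and Torralba (2019) by DYN-admissible, DYN-monotonic and DYN-consistent heuristics. By Theorems 1 and 4, replacing re-evaluation with the *discard* test keeps their solutions optimal and costs at most $n(n+1)/2$ inner expansions. By Theorem 6, these three properties give no polynomial bound if both mechanisms are omitted.

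### LTL-A\*

Simon and Röger (2015) attach a temporal formula to each state. Christen et al. note that DYN-admissibility does not directly follow for the resulting heuristic. Theorem 1 covers any such scheme with the following properties.

1. Every optimal solution satisfies the initial formula of $s_0$.
2. If a transition $t$ followed by a path $\pi$ satisfies $\varphi$, then $\pi$ satisfies the progression of $\varphi$ along $t$.
3. An update progresses the formula of its origin. The result replaces the target's formula if the offered $g$-value is lower, is conjoined to it if the values are equal, and is ignored otherwise.
4. The value of a state is at most the cost of every solution for it that satisfies its formula.

**Theorem 8.** On a solvable system, a heuristic with properties 1–4 is weakly admissible, so any solution that DYN-A\* returns with it is optimal.

*Proof.* We show by induction on the history that whenever $g(s)+h^*(s)=C^*$, every optimal solution for $s$ satisfies the formula of $s$. Property 1 is the base case.

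Consider an update along $t=\langle s,\ell,s'\rangle$ that is not ignored and after which $g(s')+h^*(s')=C^*$. Then
$$C^*\le g(s)+h^*(s)\le g(s)+c(\ell)+h^*(s')=C^*.$$
So the induction hypothesis applies to $s$, and $t$ followed by any optimal solution $\pi$ for $s'$ is optimal for $s$. By property 2, $\pi$ satisfies the progressed formula. If the old formula of $s'$ is kept as a conjunct, then $g(s')$ is unchanged, and $\pi$ satisfies that formula by induction. All other operations preserve the claim trivially.

Property 4 now gives Definition 1 for any optimal solution. ∎

### Future Work

Two cases with re-evaluation and without *discard* remain open. For DYN-monotonic heuristics we have determined the worst case only up to a factor depending on $k$. For non-monotonic heuristics, Theorem 2 gives no bound. Our results also count only expansions, so the cost of the re-evaluations themselves needs a separate analysis.

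## Conclusion

Weak admissibility suffices for DYN-A\* to return optimal solutions, and its no-reopening guarantee is the first of a sequence of bounds governed by chains of conflicts. When outdated entries are discarded, the worst case is exactly $\Phi_k(n)$ for depth $k$ with re-evaluation, and exactly $\Phi_{2k}(n)$ for forward depth $k$ without it. The first upper bound also holds for the unmodified algorithm with DYN-monotonic heuristics. Without re-evaluation, the handling of outdated entries decides between quadratic and exponential worst-case behavior for DYN-monotonic, DYN-consistent heuristics.
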